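\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newlist{listi}{enumerate}{1}
\setlist[listi]{label={\upshape(\roman*)},leftmargin=*,widest=iii,nosep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{The optimal local rate of alternating projections with growing
$\ell_1$-balls near the Gaussian phase transition of basis pursuit}
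\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Behling, Bello-Cruz, Santos and Silva solve basis pursuit by alternating
projections between the affine feasible set and growing $\ell_1$-balls that
are kept disjoint from it, because inconsistency can speed up alternating
projections. We measure this speed-up, counting every projection. Let
$\omega$ be the error bound constant between the feasible set and the optimal
ball, so that projecting onto that ball gives the local rate $1-\omega^2$ or
better. On explicit instances in $\RR^n$, no choice of radii beats the rate
$1-\frac{n}{n-2}\omega^2$. Our main results concern Gaussian matrices and
proportional sparsity, with $m$ measurements exceeding the Donoho--Tanner
threshold by much more than $\sqrt n$ but much less than $n$, and iterations
started at a best approximation pair near the solution. With high
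probability, the optimal ball gives the rate $1-(1+o(1))\omega^2$, while the
best rate over all nondecreasing radii bounded by the optimal value is
$1-(c+o(1))\omega^{3/2}$, with an explicit constant $c$. The lower bound holds
even if the radii are chosen with knowledge of the solution. A rescaling of
the original radius update attains it. In the same setting we find,
asymptotically, the least number of inner steps per update for which the
original rule does not overshoot the optimal value.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sparse vector $x^*\in\RR^n$ can often be recovered from $m<n$ measurements
$b=Ax^*$ by solving the \emph{basis pursuit} problem~\cite{CDS}
\begin{equation}\label{BP}
\min\ \norm{x}_1\qquad\text{s.t.}\qquad Ax=b. \tag{BP}
\end{equation}
Write $\Mcal\coloneqq\{x\mid Ax=b\}$ and
$\Bcal(r)\coloneqq\{z\mid\norm z_1\le r\}$, and let $\bar r$ be the optimal
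value. The symbol $\norm\cdot$ stands for the Euclidean norm, and $P_W$ for the
Euclidean projection onto a closed convex set $W$. When $x^*\neq0$ is the
unique solution, let $\omega>0$ be the largest constant such that
\begin{equation}\label{eq:omega}
\omega\norm{z-x^*}\le\dist(z,\Mcal)\qquad\text{for all }z\in\Bcal(\bar r).
\end{equation}
If $\bar r$ were known, one could run the method of alternating projections
(MAP) on $\Mcal$ and $\Bcal(\bar r)$. This converges linearly~\cite{BB}, with
local rate $1-\omega^2$ or better.

Behling, Bello-Cruz and Santos~\cite{BBS} showed that separating two sets can
make MAP faster, and even finitely convergent. With Silva~\cite{BBSS}, they
built on this a method for \eqref{BP} called BP-MAP. It runs MAP on $\Mcal$ and
a ball $\Bcal(r)$ with $r<\bar r$ to obtain a best approximation pair (BAP),
adds the distance between the two sets to $r$, and repeats. They prove the
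rate $1-\omega/\sqrt n$ for the outer iterations. Each outer iteration is the
limit of a MAP sequence, so this rate does not say how many projections
inconsistency saves, or how many a better sequence of radii could save.

To answer these questions we count each projection step and leave the radii
free, as in Algorithm~\ref{alg}. We call a sequence generated in this way a
\emph{run}.

\begin{algorithm}[H]\small
\begin{algorithmic}[1]
\Require $z^0\in\RR^n$ and $r_0$ with $\norm{z^0}_1\le r_0\le\bar r$
\For{$k=0,1,2,\ldots$}
\State Set $x^k\coloneqq P_\Mcal(z^k)$ and $d^k\coloneqq z^k-x^k$
\State Choose any $r_{k+1}\in[r_k,\bar r]$
\State Set $z^{k+1}\coloneqq P_{\Bcal(r_{k+1})}(x^k)$
\EndFor
\end{algorithmic}
\caption{MAP with growing $\ell_1$-balls}\label{alg}
\end{algorithm}

One rule that does not use $\bar r$ has a gain $\theta>0$ and $J$ inner steps
per update:
\begin{equation}\label{eq:rule}
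r_{k+1}=r_k+\theta\norm{d^k}\ \text{ if $J$ divides $k$},\qquad
r_{k+1}=r_k\ \text{ otherwise}.
\end{equation}
It produces a run unless it overshoots $\bar r$. For $\theta=1$ it is BP-MAP
with each inner loop cut off after $J$ steps.

In the worst case the freedom in Algorithm~\ref{alg} is worth almost nothing
(Proposition~\ref{prop:worst}). On random instances it changes the exponent.
We take $A$ Gaussian, the sparsity proportional to $n$, and $m$ above the
Donoho--Tanner threshold~\cite{DT,ALMT} by $n\Delta$, where
$n^{-1/2}\ll\Delta\ll1$. Then $\omega$ is of order $\Delta$. For iterations
started at a BAP close to $x^*$, we prove that the following hold with high
probability, where $\gamma$ is an explicit quantity of order $\omega^{3/2}$.
\begin{listi}
\item The consistent choice $r_k=\bar r$ has rate $1-(1+o(1))\omega^2$
(Theorem~\ref{thm:consistent}).
\item No run has a rate better than $1-(1+o(1))\gamma$
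(Theorem~\ref{thm:lower}). The radii may depend on $A$ and $x^*$ in any way,
and the initial pair only needs a fixed relative accuracy.
\item Rule \eqref{eq:rule} attains this rate with $J=1$ and a gain determined
by $m$, $n$ and the sparsity (Theorem~\ref{thm:upper}).
\end{listi}
Thus inconsistency saves a factor of order $\omega^{-1/2}$ here, and no more.
Corollary~\ref{cor:inner} deduces how short the inner loops of BP-MAP can be.

The exponent has a simple informal explanation. Let $e$ be a suitable multiple
of $\bar r-r$. We show that, in the relevant range, the least distance to
$\Mcal$ among points of $\Bcal(r)$ at distance $L$ from $x^*$ is about
\begin{equation}\label{eq:informal}
e+\omega L+\beta e^2/L,
\end{equation}
with a constant $\beta>0$. MAP is the projected gradient method for half the
squared distance, so one step should reduce $L$ by about
$e(\omega-\beta e^2/L^2)$. A larger gap first helps and then pushes the iterate
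away from $x^*$. The maximum over $e$ is $2\omega^{3/2}L/\sqrt{27\beta}$.

Apart from~\cite{BBSS}, the closest work is that of Oymak, Recht and
Soltanolkotabi~\cite{ORS}. For projected gradient on $\norm{Ax-b}^2$ with the
exact radius, they prove a rate $1-c\Delta^2$~\cite[Thm.~2.3]{ORS}. Their
converse~\cite[Thm.~2.5]{ORS} does not show any slowdown as $\Delta\to0$.
Continuation in a penalty parameter converges linearly under restricted
eigenvalue or coherence assumptions~\cite{XZ,JJL}. Root finding in the radius
is studied in~\cite{vdBF,ABDFR}. We know of no earlier lower bound of the sharp
order that covers all growing sequences of radii. Our probabilistic tools are
Gordon's escape theorem~\cite{Gordon,CRPW} and the approximate kinematic
formula~\cite{ALMT}. Using Gaussian comparison together with convexity to
locate near-minimizers is an idea of Stojnic~\cite{Stojnic}; see
also~\cite{MM}. Lower bounds on $\omega$ for fixed $\Delta$ appear
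in~\cite{TH}. Our lower bound is specific to Algorithm~\ref{alg}. It does not
apply to methods with memory, such as message passing~\cite{DMM}.

Section~\ref{sec:basic} contains the deterministic properties of
Algorithm~\ref{alg} and the worst-case example. Section~\ref{sec:gauss} proves
a precise form of \eqref{eq:informal}. Section~\ref{sec:conv} derives the
rates, and Section~\ref{sec:concl} lists what remains open.

\section{Basic properties of Algorithm~\ref{alg}}\label{sec:basic}

In this section $x^*\ne0$ is the unique solution of \eqref{BP}. Let $\mathbb S$
be its support and $\mu\coloneqq\min_{i\in\mathbb S}|x_i^*|$. Let $Q$ be the
orthogonal projector onto $\ker A$ and $P\coloneqq I-Q$. For a scaling constant
$\kappa>0$, to be fixed in Section~\ref{sec:gauss}, define
\[
f(h)\coloneqq\kappa\Big(\scal{\sign x^*}{h}+\sum_{i\notin\mathbb S}|h_i|\Big),
\qquad K\coloneqq\{h\mid f(h)\le0\}.
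\]
The function $f$ is sublinear, and
\begin{equation}\label{eq:local}
f(h)\le\kappa(\norm{x^*+h}_1-\norm{x^*}_1),
\quad\text{with equality if }\norm h\le\mu .
\end{equation}
Hence $\omega=\min\{\norm{Ph}\mid h\in K,\ \norm h=1\}$. We fix a unit vector
$a\in K$ attaining this minimum. For a run we write
\[
h^k\coloneqq z^k-x^*,\qquad u^k\coloneqq x^k-x^*=Qh^k,\qquad
e_k\coloneqq\kappa(\bar r-r_k).
\]
Then $d^k=Ph^k$ and $f(h^k)\le-e_k\le0$, and $(e_k)$ is nonincreasing.

\begin{lemma}\label{lem:step}
For every run and every $k\ge0$:
\begin{listi}
\item $\norm{d^{k+1}}\le\norm{d^k}$ and $\norm{u^{k+1}-u^k}\le\norm{d^k}$;
\item if $\norm{u^k}+\norm{d^k}<\mu$, then $h^{k+1}$ is the projection of $u^k$
onto $\{f\le-e_{k+1}\}$, and
\begin{gather}
\norm{u^{k+1}-Qy}^2+\norm{d^{k+1}}^2\le\norm{u^k-Qy}^2+\norm{Py}^2
\quad\text{if }f(y)\le-e_{k+1},\label{eq:evi}\\
\scal{u^k-u^{k+1}}{a}\le\omega\norm{d^{k+1}}.\label{eq:drift}
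\end{gather}
\end{listi}
\end{lemma}

\begin{proof}
Since $z^k\in\Bcal(r_{k+1})$, we have $\norm{h^{k+1}-u^k}\le\norm{d^k}$. The
vector $h^{k+1}-u^k$ is the orthogonal sum of $d^{k+1}$ and $u^{k+1}-u^k$,
which gives (i).

In (ii) we have $\norm{h^{k+1}}<\mu$. By \eqref{eq:local}, $h^{k+1}$ minimizes
the distance to $u^k$ over $\{f\le-e_{k+1}\}$ locally, and hence globally.
Therefore $\norm{h^{k+1}-y}^2+\norm{h^{k+1}-u^k}^2\le\norm{u^k-y}^2$, which
implies \eqref{eq:evi}. Finally, $f(h^{k+1}+a)\le-e_{k+1}$, so
$\scal{u^k-h^{k+1}}{a}\le0$. This reads
$\scal{u^k-u^{k+1}}{a}\le\scal{d^{k+1}}{Pa}$, and \eqref{eq:drift} follows.
\end{proof}

Inequality \eqref{eq:evi} is a discrete form of the evolution variational
inequality for gradient flows~\cite{AGS}. We shall use it with moving test
vectors $y_k$ satisfying $f(y_k)\le-e_k$. If Lemma~\ref{lem:step}(ii) applies
for $i\le k<j$, then
\begin{equation}\label{eq:sum}
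\sum_{k=i+1}^j\big(\norm{Py_k}^2-\norm{d^k}^2\big)\ge
\norm{u^j}^2-\norm{u^i}^2-2\sum_{k=i+1}^j\scal{u^k-u^{k-1}}{y_k}.
\end{equation}
If $\norm{u^k}\le2$ for $i\le k\le j$, summation by parts gives, for any
vectors $v_k$,
\begin{equation}\label{eq:abel}
\Big|\sum_{k=i+1}^j\scal{u^k-u^{k-1}}{v_k}\Big|\le
2\Big(\norm{v_{i+1}}+\norm{v_j}+\sum_{k=i+1}^{j-1}\norm{v_{k+1}-v_k}\Big).
\end{equation}

Next we describe consistent runs.

\begin{lemma}\label{lem:consistent}
Suppose that $r_k=\bar r$ for $k\ge1$, that $u^0\ne0$, and that
$\norm{u^0}+\norm{d^0}<\mu$. Then the angles
$\varphi_k\coloneqq\arctan(\norm{d^k}/\norm{u^k})$ are nonincreasing, their
limit $\varphi$ satisfies $\sin\varphi\ge\omega$, and
\[
\lim_{k\to\infty}\frac{\norm{u^{k+1}}}{\norm{u^k}}=\cos^2\varphi,\qquad
\limsup_{k\to\infty}\frac{\scal{u^k}{a}}{\norm{u^k}}\le\omega\cot\varphi .
\]
\end{lemma}

\begin{proof}
By induction, $h^{k+1}=P_K(u^k)$ and $\norm{u^{k+1}}\le\norm{u^k}$. Since
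$h^k\in K$,
\[
\norm{h^{k+1}}\ge\frac{\scal{u^k}{h^k}}{\norm{h^k}}=\norm{u^k}\cos\varphi_k,
\qquad
\norm{h^{k+1}}^2=\scal{u^k}{h^{k+1}}\le\norm{u^k}\norm{u^{k+1}}.
\]
As $\norm{u^{k+1}}=\norm{h^{k+1}}\cos\varphi_{k+1}$, we get
$\varphi_{k+1}\le\varphi_k$ and
$\cos^2\varphi_k\le\norm{u^{k+1}}/\norm{u^k}\le\cos^2\varphi$. Also
$\sin\varphi_k\ge\omega$, so $u^k\to0$. Summing \eqref{eq:drift} now yields
$\scal{u^k}{a}\le\omega\sum_{j>k}\norm{d^j}
\le\omega\norm{u^k}\tan\varphi_k\cot^2\varphi$.
\end{proof}

So the consistent local rate is always $1-\omega^2$ or better. In the worst
case, other radii can hardly improve on it.

\begin{proposition}\label{prop:worst}
Let $n\ge3$ and $0<\omega^2<(n-2)/n$. There is an instance of \eqref{BP} with a
unique solution $x^*$ and error bound constant $\omega$ on which every run from
$z^0=0$ satisfies
\[
\norm{x^k-x^*}\ge\Big(1-\frac{n}{n-2}\,\omega^2\Big)^k\norm{x^0-x^*}>0 .
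\]
This remains true for arbitrary nonnegative radii, monotone or not.
\end{proposition}

\begin{proof}
Take $\phi\in(0,\pi/2)$ with $\sin^2\phi=n\omega^2/(n-2)$. Let
$x^*=(2,1,0,\ldots,0)$ and $\Mcal=x^*+\RR v$, where
\[
v=\Big(-\frac{\cos\phi}{\sqrt2},\frac{\cos\phi}{\sqrt2},
\frac{\sin\phi}{\sqrt{n-2}},\ldots,\frac{\sin\phi}{\sqrt{n-2}}\Big).
\]
Since $f(\pm v)>0$, the point $x^*$ is the unique solution. The error bound
constant is the sine of the least angle between $K$ and $\RR v$, that is,
$\min_\pm\dist(\pm v,K)$. The two distances agree by symmetry. The cone $K$
lies in the half-space $\{\sum_ih_i\le0\}$. The projection of $v$ onto this
half-space has nonnegative entries in positions $3,\ldots,n$, so it belongs to
$K$. Hence $\dist(v,K)=\sqrt{(n-2)/n}\,\sin\phi=\omega$.

Write $x^k=x^*+t_kv$ and $\bar t=1/(\sqrt2\cos\phi)$, so that
$t_0=\cos\phi/\sqrt2\in(0,\bar t]$. The projection of $x$ onto an
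$\ell_1$-ball is $x-c_\lambda(x)$ for some $\lambda\ge0$, where $c_\lambda$
clips each entry to $[-\lambda,\lambda]$. Thus $t_{k+1}=G_\lambda(t_k)$ for
some $\lambda$, where $G_\lambda(t)=t-\scal{v}{c_\lambda(x^*+tv)}$ is
nondecreasing in $t$. For $0\le t\le\bar t$ the first entry of $x^*+tv$ is at
least the second, with equality at $\bar t$. It follows that
$G_\lambda(t)\ge(1-\sin^2\phi)t$ on $[0,\bar t]$ and that
$G_\lambda(\bar t)\le\bar t$. Induction finishes the proof.
\end{proof}

\section{A second-order error bound for Gaussian instances}\label{sec:gauss}

We now consider a sequence of instances with $n\to\infty$. The matrix $A$ has
independent standard normal entries. The signal $x^*$ is deterministic and has
$\sigma n$ nonzero entries of arbitrary magnitudes. For a standard normal
variable $X$ and $\alpha\ge0$, put
\[
\psi(\alpha)\coloneqq\sigma(1+\alpha^2)+(1-\sigma)\,\EE(|X|-\alpha)_+^2 .
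\]
This function is smooth and strongly convex, with $\psi(0)=1$ and
$\psi'(0)<0$. Let $\alpha_*>0$ be its minimizer. The value
$\delta\coloneqq\psi(\alpha_*)\in(0,1)$ is the Donoho--Tanner threshold for
$m/n$. For the rest of the paper we assume that
\begin{equation}\label{G}
\sigma\to\sigma_0\in(0,1),\qquad \Delta\coloneqq\frac mn-\delta\to0,\qquad
\sqrt n\,\Delta\to+\infty. \tag{G}
\end{equation}
With $\nu\coloneqq1-\delta(1+\alpha_*^2)$, which is positive by
Lemma~\ref{lem:scalar} below, set
\begin{equation}\label{eq:constants}
\begin{gathered}
\kappa\coloneqq\frac{\alpha_*}{\sqrt{n(1-\delta)}},\qquad
\omega_0\coloneqq\frac{\Delta}{2\sqrt{\delta(1-\delta)}},\qquad
\beta\coloneqq\frac{\nu}{2\alpha_*^2\sqrt{\delta(1-\delta)}},\\
\tau\coloneqq\sqrt{\frac{\omega_0}{\beta}},\qquad
\gamma\coloneqq\frac{2}{3\sqrt3}\,\omega_0\tau
=\frac{2\,\omega_0^{3/2}}{\sqrt{27\beta}} .
\end{gathered}
\end{equation}
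Thus $\tau\to0$, $\omega_0$ has order $\tau^2$, and $\gamma$ has order
$\tau^3$. We also put $\chi\coloneqq\arccos\sqrt{m/n}$ and fix a positive
sequence $\zeta$ with $n^{-1/2}+\tau^3=o(\zeta)$ and $\zeta=o(\omega_0)$.

We write ``w.h.p.'' for ``with probability tending to one''. The letters $c,C$
denote positive constants that depend only on $\sigma_0$. Every $o(\cdot)$ and
$O(\cdot)$ term is bounded by a deterministic sequence, uniformly over the
vectors, indices and runs under discussion.

We start with a scalar computation. Let $D\coloneqq\sqrt\psi$ and
$c_*\coloneqq\sqrt{1-\delta}/\alpha_*$.

\begin{lemma}\label{lem:scalar}
We have $\nu\ge c$. There is $p_0>0$, depending only on $\sigma_0$, such that
for large $n$ and $p\in[0,p_0]$ the equation $D'(\alpha_p)=c_*p$ has a smooth
solution $\alpha_p\in[\alpha_*,2\alpha_*]$ with $\alpha_0=\alpha_*$. Moreover,
$\Theta(p)\coloneqq\arccos\big(D(\alpha_p)-c_*\alpha_pp\big)$ is increasing on
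$[0,p_0]$, and
\begin{equation}\label{eq:Theta}
\Theta(p)-\chi=\omega_0+p+\beta p^2+O(p^3+\omega_0^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi=\Pr(|X|>\alpha)$ and $M=\EE(|X|-\alpha)_+$. Then
$\psi'=2\sigma\alpha-2(1-\sigma)M$ and $\psi''=2\sigma+2(1-\sigma)\Phi$.
Gaussian integration by parts gives $\EE(|X|-\alpha)_+^2=\Phi-\alpha M$, so
$2\psi=\psi''+\alpha\psi'$. At $\alpha_*$ we obtain $\psi''=2\delta$,
$(1-\sigma)M=\sigma\alpha_*$ and $(1-\sigma)\Phi=\delta-\sigma$. Expanding
$X^2=((|X|-\alpha_*)+\alpha_*)^2$ now gives
\[
(1-\sigma)\,\EE[X^2;|X|>\alpha_*]=\delta(1+\alpha_*^2)-\sigma .
\]
Hence $\nu=(1-\sigma)\EE[X^2;|X|\le\alpha_*]\ge c$.

Since $D'(\alpha_*)=0$ and $D''(\alpha_*)=\sqrt\delta$, the implicit function
theorem provides $\alpha_p$. The function $F=\cos\Theta$ satisfies
$F'(p)=-c_*\alpha_p$. Thus $F(0)=\sqrt\delta$, $F'(0)=-\sqrt{1-\delta}$ and
$F''(0)=-c_*^2/\sqrt\delta$. It follows that $\Theta'(0)=1$ and
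$\Theta''(0)=(c_*^2/\sqrt\delta-\sqrt\delta)/\sqrt{1-\delta}=2\beta$. Finally,
$\Theta(0)-\chi=\arccos\sqrt\delta-\arccos\sqrt{\delta+\Delta}
=\omega_0+O(\omega_0^2)$.
\end{proof}

Let $Z$ be a standard normal vector in $\RR^n$. We use two published results.

\begin{fact}\label{fact}
\leavevmode
\begin{listi}
\item \textup{(\cite{Gordon}; see \cite[\S3]{CRPW})} If $U$ is a closed set of
unit vectors, $t>0$ and $\EE\max_{u\in U}\scal Zu\le m/\sqrt{m+1}-t$, then
$\Pr(U\cap\ker A\neq\emptyset)\le\exp(-t^2/2)$.
\item \textup{(\cite[Thm.~I and Prop.~2.4]{ALMT})} If $\Gamma$ is a closed
convex cone, $\eta\in(0,1)$ and
$\EE\norm{P_\Gamma(Z)}^2\ge m+\sqrt{8n\log(4/\eta)}$, then
$\Pr(\Gamma\cap\ker A\ne\{0\})\ge1-\eta$.
\end{listi}
\end{fact}

They turn angles with the single vector $g\coloneqq Z/\sqrt n$ into distances
to $\ker A$.

\begin{lemma}\label{lem:transfer}
Let the sets $W,Y$ and the angles $\varphi$ below be deterministic.
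\begin{listi}
\item Let $W$ be a nonempty compact set of unit vectors and let
$\varphi\colon W\to[0,\infty)$ be continuous. If w.h.p.\
$\angle(g,h)\ge\chi+\varphi(h)+\zeta$ for all $h\in W$, then w.h.p.\
$\arcsin\norm{Ph}\ge\varphi(h)$ for all $h\in W$.
\item Let $Y$ be compact and convex, and let $0\le\varphi<\dist(0,Y)$. If
w.h.p.\ $Y$ contains a unit vector $h$ with
$\angle(g,h)\le\chi+\varphi-\zeta$, then w.h.p.\ $Y$ contains a vector $y$ with
$\norm{Py}\le\varphi$.
\end{listi}
\end{lemma}

\begin{proof}
W.h.p.\ $\norm g=1+o(\zeta)$. Also, a $1$-Lipschitz function of $Z$ has
variance at most one, so its mean is within one of its median.

For (i), let $U$ be the closed set of unit vectors $u$ with
$\angle(u,h)\le\varphi(h)$ for some $h\in W$. W.h.p.\ every $u\in U$ has
$\angle(g,u)\ge\chi+\zeta$, so that
$\max_U\scal Zu\le\sqrt m-c\zeta\sqrt n$. As $\zeta\sqrt n\to\infty$,
Fact~\ref{fact}(i) shows that w.h.p.\ $\ker A$ misses $U$. This gives the
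claim, because $\arcsin\norm{Ph}$ is the angle between $h$ and $\ker A$.

For (ii), let $\Gamma$ be the cone generated by the compact convex set
$\{y+v\mid y\in Y,\ \norm v\le\varphi\}$. This set omits the origin, so
$\Gamma$ is closed. Rotating $h$ towards $g$ by the angle
$\min\{\varphi,\angle(g,h)\}$ gives a unit vector of $\Gamma$ within angle
$\chi-\zeta$ of $g$. So w.h.p.\ $\norm{P_\Gamma(Z)}\ge\sqrt m+c\zeta\sqrt n$,
whence $\EE\norm{P_\Gamma(Z)}^2\ge m+c\zeta n$. By Fact~\ref{fact}(ii), w.h.p.\
some $y+v$ lies in $\ker A$, and then $\norm{Py}=\norm{Pv}\le\varphi$.
\end{proof}

The next proposition is the main result of this section. It refines the error
bound \eqref{eq:omega}, shows that all directions of $K$ close to $\ker A$ are
close to $a$, and shows that the refined bound is nearly attained along a short
path. We fix $T\coloneqq3\cdot10^4$.

\begin{proposition}\label{prop:EB}
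There is $C_0$, depending only on $\sigma_0$, such that w.h.p.\ the following
hold.
\begin{listi}
\item If $\norm h=1$, $p\in[0,p_0]$ and $f(h)\le-p$, then
\[
\norm{Ph}\ge(1-o(1))\omega_0+p+\beta p^2-C_0p^3 .
\]
\item If $\norm h=1$ and $h\in K$, then
$\max\{\norm{h-a},\norm{Qh-a}\}\le C_0\norm{Ph}^{1/4}$.
\item There is a piecewise linear path $y\colon[0,T]\to\RR^n$ of length $o(1)$
such that, for all $t$, we have $\norm{y(t)}\le1$, $\norm{y(t)-a}=o(1)$,
\[
f(y(t))\le-t\tau\qquad\text{and}\qquad
\norm{Py(t)}\le t\tau+(1+t^2+o(1))\omega_0 .
\]
\end{listi}
\end{proposition}

\begin{proof}
Let $\sqrt n\,g_\alpha$ have entries $Z_i-\alpha\sign x_i^*$ for
$i\in\mathbb S$ and $(|Z_i|-\alpha)_+\sign Z_i$ for $i\notin\mathbb S$.
Comparing coordinates shows that
\begin{equation}\label{eq:soft}
\scal gh\le\scal{g_\alpha}{h}+c_*\alpha f(h)\quad\text{for all }h,
\end{equation}
with equality when $h$ is a positive multiple of $g_\alpha$. Define the linear
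functional
\[
\Lambda(h)\coloneqq-\frac{\sqrt\delta}{\sigma\alpha_*\sqrt n}\scal{\sign x^*}{h},
\]
whose norm is at most $C$. Each of $\norm{g_\alpha}^2$, $c_*f(g_\alpha)$ and
$\Lambda(g_\alpha)$ is an average of $n$ independent variables with bounded
variances. So for any deterministic $\alpha\in[0,2\alpha_*]$, w.h.p.
\begin{equation}\label{eq:lln}
\norm{g_\alpha}^2=\psi(\alpha)+o(\zeta),\quad
c_*f(g_\alpha)=-\tfrac12\psi'(\alpha)+o(\zeta),\quad
\Lambda(g_\alpha)=\sqrt\delta\,\frac{\alpha}{\alpha_*}+o(\zeta).
\end{equation}
The first estimate holds w.h.p.\ for all such $\alpha$ at once. Indeed, the
derivative of $\norm{g_\alpha}^2-\psi(\alpha)$ is
$-2c_*f(g_\alpha)-\psi'(\alpha)$, and the integral of its absolute value over
$[0,2\alpha_*]$ has mean $O(n^{-1/2})$. Below, $W$ is the set of unit vectors
in $K$.

For (i), put $p(h)\coloneqq\min\{-f(h),p_0\}$. By \eqref{eq:soft} with
$\alpha=\alpha_{p(h)}$, w.h.p.\ all $h\in W$ satisfy
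$\scal gh\le\cos\Theta(p(h))+o(\zeta)$, and so
$\angle(g,h)\ge\Theta(p(h))-\zeta$. Lemma~\ref{lem:transfer}(i) applies with
$\varphi(h)=\Theta(p(h))-\chi-2\zeta$, which is positive for large $n$. It
gives $\norm{Ph}\ge\sin(\Theta(p)-\chi-2\zeta)$ for all $p\in[0,p(h)]$. Now use
\eqref{eq:Theta}.

For (ii), let $\hat g=g_{\alpha_*}/\norm{g_{\alpha_*}}$, so that
$\Lambda(\hat g)=1+o(\zeta)$ w.h.p. For all $h\in W$, \eqref{eq:soft} gives
\[
\scal gh\le\norm{g_{\alpha_*}}\big(1-\tfrac12\norm{h-\hat g}^2\big)
\le\sqrt\delta-c(\Lambda(h)-1)^2+o(\zeta).
\]
Hence $\angle(g,h)\ge\Theta(0)-\zeta+c(\Lambda(h)-1)^2$, and
$\Theta(0)-\zeta\ge\chi+\zeta$. We apply Lemma~\ref{lem:transfer}(i) with
$\varphi(h)=c(\Lambda(h)-1)^2$. By homogeneity, w.h.p.
\begin{equation}\label{eq:linear}
\big|\Lambda(h)-\norm h\big|\le C\sqrt{\norm h\norm{Ph}}
\qquad\text{for all }h\in K.
\end{equation}
Let $h\in W$ and $\bar h=(h+a)/2\in K$. Both $\norm{Pa}$ and $\norm{P\bar h}$
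are at most $\norm{Ph}$. Applying \eqref{eq:linear} to $h$, $a$ and $\bar h$
gives $\norm{\bar h}\ge1-2C\norm{Ph}^{1/2}$. Therefore
$\norm{h-a}^2=4(1-\norm{\bar h}^2)\le16C\norm{Ph}^{1/2}$. Since
$\norm{Qh-h}=\norm{Ph}\le\norm{Ph}^{1/4}$, item (ii) follows.

For (iii), first fix $t\in[0,T]$. Let $p=t\tau+\zeta$ and
$h=g_{\alpha_p}/\norm{g_{\alpha_p}}$. By \eqref{eq:lln} and the equality case
of \eqref{eq:soft}, w.h.p.
\[
f(h)=-p+o(\zeta),\qquad\Lambda(h)=1+O(\tau),\qquad
\angle(g,h)=\Theta(p)+o(\zeta).
\]
So $h$ belongs to
$Y=\{y\mid\norm y\le1,\ f(y)\le-t\tau,\ \Lambda(y)\ge1-\sqrt\tau\}$, a compact
convex set with $\dist(0,Y)\ge c$. Apply Lemma~\ref{lem:transfer}(ii) with
\[
\varphi=\Theta(p)-\chi+2\zeta=t\tau+(1+t^2+o(1))\omega_0 .
\]
It yields w.h.p.\ a point $y\in Y$ with $\norm{Py}\le\varphi$. Then
$\norm y=1-o(1)$ by \eqref{eq:linear}, and $\norm{y-a}=o(1)$ by (ii).

Do this at each point of a grid of fixed mesh $1/N$ and interpolate linearly.
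The resulting path has length $o(1)$. By convexity the required inequalities
hold between grid points, except for an additional error of at most
$\omega_0/N^2$ in the last one. This holds w.h.p.\ for every fixed $N$, so
letting $N$ tend to infinity slowly enough proves (iii).
\end{proof}

From now on we work on the event of Proposition~\ref{prop:EB}, with $n$ large.
All remaining arguments are deterministic. We decrease $p_0$ so that
$C_0p_0\le\beta/2$. Writing $L=\norm h$, item (i) then gives
\begin{alignat}{2}
\norm{Ph}&\ge t\tau+\big(L+t^2/L-o(1)\big)\omega_0
&\quad&\text{if }f(h)\le-t\tau,\ t\in[0,T],\ L\in[\tfrac12,3],\label{eq:fine}\\
\norm{Ph}&\ge e+\beta e^2/(2L)
&&\text{if }f(h)\le-e,\ 0\le e\le p_0L,\ L>0.\label{eq:coarse}
\end{alignat}
Fix $\xi>0$, depending only on $\sigma_0$, with
$\xi\le\min\{1/6,\,p_0/3,\,1/\beta,\,(4C_0)^{-4}\}$. We call
$z\in\Bcal(\bar r)$ a \emph{warm start} if
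\[
0<\norm{P_\Mcal(z)-x^*}\le\mu/2\qquad\text{and}\qquad
\dist(z,\Mcal)\le\xi\norm{P_\Mcal(z)-x^*}.
\]
We call a radius $r$ \emph{late} if $0<\kappa(\bar r-r)\le\omega\mu/4$. By the
last item below, solving one late subproblem of BP-MAP to a fixed relative
accuracy produces a warm start.

\begin{corollary}\label{cor:bap}
\leavevmode
\begin{listi}
\item The signal $x^*$ is the unique solution of \eqref{BP}, and
$\omega=(1+o(1))\omega_0$.
\item For all $h\in\RR^n$, $\norm{Ph}\ge-f(h)$. In particular,
$\norm{d^k}\ge e_k$ along every run.
\item Let $r$ be late and $e=\kappa(\bar r-r)$. Then
$\dist(\Bcal(r),\Mcal)=(1+o(1))e$, and every point of $\Bcal(r)$ nearest to
$\Mcal$ is at distance $(1+o(1))e/\tau$ from $x^*$.
\item If $r$ is late, $z\in\Bcal(r)$ and
$\dist(z,\Mcal)\le(1+\beta\xi/10)\dist(\Bcal(r),\Mcal)$, then $z$ is a warm
start.
\end{listi}
\end{corollary}

\begin{proof}
Item (i) follows from Proposition~\ref{prop:EB}(i) and (iii) with $p=t=0$,
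together with \eqref{eq:local}.

The set $V=\{w\mid f(w)\le-\tau,\ \norm{Pw}\le\norm{Py(1)}\}$ is compact and
convex, and it contains $y(1)$. By \eqref{eq:fine}, a point of $V$ with norm
$L\in[1/2,3]$ has $L+1/L\le2+o(1)$, so $L=1+o(1)$. As $V$ is connected, all its
points have norm $1+o(1)$. Thus the minimizers $w$ of $\norm{Pw}$ over
$\{f\le-\tau\}$ have norm $1+o(1)$, and the minimum is
$\tau+(2+o(1))\omega_0\ge\tau$. Item (ii) follows by homogeneity. In (iii), the
vectors $ew/\tau$ have norm less than $\mu$. By \eqref{eq:local}, the points
$x^*+ew/\tau$ are therefore exactly the points of $\Bcal(r)$ nearest to
$\Mcal$.

For (iv), consider the convex set
$\{h\mid f(h)\le-e,\ \norm{Ph}<(1+\beta\xi/8)e\}$. By (iii) it contains both
$z-x^*$ and a vector of norm greater than $4e/\xi$. By \eqref{eq:coarse} it
contains no vector of norm exactly $4e/\xi$. So $h=z-x^*$ satisfies
$\norm{Ph}\le2e<\xi\norm h/2$, which implies $\norm{Qh}>\norm h/2$ and
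$\norm{Ph}\le\xi\norm{Qh}$. Finally, $\norm h\le2e/\omega\le\mu/2$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We first determine the consistent rate, then bound the rate of all runs, and
finally attain that bound. Multiplying $x^*$, $z^0$ and the radii by a positive
number scales $\mu$, $h^k$ and $e_k$, and leaves $P$, $f$ and $a$ unchanged. We
may therefore normalize $\norm{u^0}=1$ when convenient.

\begin{theorem}[Consistent rate]\label{thm:consistent}
Assume \eqref{G}. W.h.p., every run from a warm start with $r_k=\bar r$ for
$k\ge1$ satisfies
\[
\lim_{k\to\infty}\frac{\norm{x^{k+1}-x^*}}{\norm{x^k-x^*}}
=1-(1+o(1))\omega^2 .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:consistent} and Proposition~\ref{prop:EB}(ii) give
$1-C_0(\sin\varphi)^{1/4}\le\omega\cot\varphi$. Since $\sin\varphi\le\xi$, the
left side is at least $3/4$. Thus $\varphi=o(1)$, and the same inequality then
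gives $\omega\le\sin\varphi\le\tan\varphi\le(1+o(1))\omega$.
\end{proof}

The lower bound rests on two lemmas. The first says that the error cannot be
halved until the relative distance to $\Mcal$ has dropped to order $\tau$.

\begin{lemma}\label{lem:entry}
Consider a run from a warm start, and suppose that $j$ is the first index with
$\norm{u^j}\le\norm{u^0}/2$. Then $\norm{u^j}\ge\norm{u^0}/3$ and
$\norm{d^j}\le T\tau\norm{u^j}$.
\end{lemma}

\begin{proof}
Normalize $\norm{u^0}=1$, so that $\mu\ge2$. Let $i<j$ be the last index before
$j$ with $\norm{u^i}\ge1$. By Lemma~\ref{lem:step}(i), for $i\le k\le j$ we
have $\norm{d^k}\le\xi$ and $1/3\le\norm{u^k}\le1+\xi$. This proves the first
claim and shows that Lemma~\ref{lem:step}(ii) applies at these indices.
Proposition~\ref{prop:EB}(ii) gives $\scal{u^i}{a}\ge3/4$, while
$\scal{u^j}{a}\le1/2$. By \eqref{eq:drift},
\begin{equation}\label{eq:need}
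\omega\sum_{k=i+1}^j\norm{d^k}\ge\frac14 .
\end{equation}

For $t\ge10^4$, let $I_t$ be the set of $k\in(i,j]$ with
$t\tau<\norm{d^k}\le2t\tau$. It consists of consecutive integers. For
$k\in I_t$ use the test vector $y_k=(e_k/\tau)\,y(1)$. Since
$e_k\le\norm{d^k}\le2t\tau$, we have $\norm{Py_k}\le e_k+6t\omega_0$. On the
other hand,
\[
\norm{d^k}-e_k\ge\beta\norm{d^k}^2/16\ge t^2\omega_0/16 .
\]
The first inequality follows from \eqref{eq:coarse} if $e_k\ge\norm{d^k}/2$,
because $1/3\le\norm{h^k}\le2$. Otherwise it follows from
$\beta\norm{d^k}\le1$. Hence $\norm{d^k}-\norm{Py_k}\ge t^2\omega_0/32$.

The weights $e_k/\tau$ are monotone and at most $2t$. So \eqref{eq:sum} and
\eqref{eq:abel}, applied on $I_t$, give
\[
\frac{t^2\omega_0}{32}\sum_{k\in I_t}\norm{d^k}
\le\sum_{k\in I_t}\big(\norm{d^k}^2-\norm{Py_k}^2\big)\le4+16t\le17t .
\]
If $\norm{d^j}>10^4\tau$, the sets $I_t$ with $t=2^l10^4$, $l\ge0$, cover
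$(i,j]$. Summing over them yields
$\omega_0\sum_{k=i+1}^j\norm{d^k}\le1088/10^4$, which contradicts
\eqref{eq:need} because $\omega\le2\omega_0$. Thus
$\norm{d^j}\le10^4\tau\le T\tau\norm{u^j}$.
\end{proof}

The second lemma bounds the time needed for a small relative decrease of the
error. Its conclusion restores its hypothesis, so it can be iterated.

\begin{lemma}\label{lem:window}
Fix $H\in(0,1/10]$ and let $n$ be large. Consider a run with
$0<\norm{u^0}\le\mu/2$ and $\norm{d^0}\le T\tau\norm{u^0}$. If $j$ is the first
index with $\norm{u^j}\le(1-H^2)\norm{u^0}$, then
\[
j\ge\frac{H^2}{(1+H)^2\gamma},\qquad
\norm{u^j}\ge(1-H^2-H^3)\norm{u^0},\qquad
\norm{d^j}\le T\tau\norm{u^j}.
\]
\end{lemma}

\begin{proof}
Normalize $\norm{u^0}=1$ and let $i$ be the last index before $j$ with
$\norm{u^i}\ge1$. Each step moves $u^k$ by at most $T\tau=o(1)$. Hence
$\norm{u^i}=1+o(1)$ and $\norm{u^j}=1-H^2-o(1)$, which gives the second claim.
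For $i\le k\le j$, Lemma~\ref{lem:step}(ii) applies, and
\[
L_k\coloneqq\norm{h^k}\in[1-H^2-o(1),\,1+o(1)],\qquad
t_k\coloneqq e_k/\tau\in[0,T].
\]
By Proposition~\ref{prop:EB}(ii), $\scal{u^k}{a}=\norm{u^k}+o(1)$.

Put $R=1+H$ and $y_k=R\,y(t_k/R)$, so that $f(y_k)\le-e_k$. Since $(t_k)$ is
monotone, the vectors $y_k-Ra$ have norm $o(1)$ and total variation $o(1)$. By
\eqref{eq:abel}, replacing $y_k$ by $Ra$ on the right of \eqref{eq:sum} costs
only $o(1)$. Therefore
\begin{equation}\label{eq:total}
\sum_{k=i+1}^j\big(\norm{Py_k}^2-\norm{d^k}^2\big)
\ge(1-H^2)^2-1+2RH^2-o(1)=2H^3+H^4-o(1).
\end{equation}
We have $\norm{Py_k}\le t_k\tau+(R+t_k^2/R+o(1))\omega_0$, and \eqref{eq:fine}
bounds $\norm{d^k}$ from below. Squaring, and using
$\omega_0^2=o(\omega_0\tau)$, we get
\begin{equation}\label{eq:term}
\norm{Py_k}^2-\norm{d^k}^2\le
2\omega_0\tau\Big[(R-L_k)\,t_k\Big(1-\frac{t_k^2}{RL_k}\Big)+o(1)\Big].
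\end{equation}
Here $H-o(1)\le R-L_k\le H(1+H)+o(1)$, and
\[
\max_{t\ge0}\,t\Big(1-\frac{t^2}{RL_k}\Big)=\frac{2\sqrt{RL_k}}{3\sqrt3}
\le\frac{2R}{3\sqrt3}.
\]
So each term in \eqref{eq:total} is at most $2\gamma(H(1+H)^2+o(1))$. The first
claim follows.

Finally, suppose that $\norm{d^j}>3\tau$. Then $\norm{d^k}>3\tau$ for all
$k\le j$. A term of \eqref{eq:total} with $t_k\le2$ is negative, since
$\norm{Py_k}\le2\tau+O(\omega_0)$. A term with $t_k>2$ is negative too, since
the bracket in \eqref{eq:term} is at most $-2H+o(1)$. This contradicts
\eqref{eq:total}. Hence $\norm{d^j}\le3\tau\le T\tau\norm{u^j}$.
\end{proof}

We can now prove our main result.

\begin{theorem}[Lower bound for all growing radii]\label{thm:lower}
Assume \eqref{G}, let $\gamma$ be as in \eqref{eq:constants}, and fix
$\varepsilon>0$. W.h.p., every run of Algorithm~\ref{alg} from a warm start
satisfies
\[
\norm{x^k-x^*}\ge\tfrac14\exp\big(-(1+\varepsilon)\gamma k\big)\norm{x^0-x^*}
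\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Choose $H\in(0,1/10]$ so small that
$-(1+H)^2\log(1-H^2-H^3)\le(1+\varepsilon)H^2$. Let $k_1$ be the first index
with $\norm{u^{k_1}}\le\norm{u^0}/2$. Let $k_{l+1}$ be the first index after
$k_l$ with $\norm{u^{k_{l+1}}}\le(1-H^2)\norm{u^{k_l}}$. An index that does not
exist is taken to be $\infty$.

The bound is clear for $k<k_1$. By Lemma~\ref{lem:entry} and induction,
Lemma~\ref{lem:window} applies to the run restarted at each finite $k_l$. So
for $k_l\le k<k_{l+1}$,
\[
\norm{u^k}\ge\tfrac13(1-H^2-H^3)^l\norm{u^0}\qquad\text{and}\qquad
l-1\le\frac{(1+H)^2\gamma k}{H^2}.
\]
As $1-H^2-H^3\ge3/4$, the theorem follows from the choice of $H$.
\end{proof}

The constant in $\gamma$ cannot be improved.

\begin{theorem}[Attainment]\label{thm:upper}
Assume \eqref{G}. Fix $\varepsilon\in(0,1)$ and a sequence of positive integers
$J$ with $J\tau\to0$. W.h.p.\ the following holds. Let $r_0$ be late, let $z^0$
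be a point of $\Bcal(r_0)$ nearest to $\Mcal$, and let
$0<\kappa\theta\le(1-\varepsilon)\gamma J$. Then rule \eqref{eq:rule} keeps
$r_k<\bar r$ for all $k$, and
\[
\norm{x^{lJ}-x^*}\le2(1-\kappa\theta)^l\norm{x^0-x^*}\qquad
\text{for all }l\ge0 .
\]
In particular, $J=1$ and $\theta=(1-\varepsilon)\gamma/\kappa$ give
$\norm{x^k-x^*}\le2\exp(-(1-\varepsilon)\gamma k)\norm{x^0-x^*}$.
\end{theorem}

\begin{proof}
The function
\[
B(L)\coloneqq(1-\varepsilon)\frac{2L}{3\sqrt3}-1+\frac{1}{\sqrt3L}
\]
equals $-2\varepsilon/3$ at $\sqrt3$. Fix $H\in(0,1/10]$ such that
$B\le-\varepsilon/3$ on $[\sqrt3,\sqrt3+3H]$. While $e_{lJ}>0$, put
$w^l=\tau h^{lJ}/e_{lJ}$ and $q_l=\norm{Pw^l}/\tau$. Then $f(w^l)\le-\tau$,
$q_l\ge1$, and $e_{(l+1)J}=(1-\kappa\theta q_l)e_{lJ}$. We claim that
\begin{equation}\label{eq:claim}
e_{lJ}>0,\qquad q_l\le3,\qquad\norm{Qw^l}\le\sqrt3+2H
\qquad\text{for all }l .
\end{equation}
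By Corollary~\ref{cor:bap}(iii), both $q_0$ and $\norm{Qw^0}$ are $1+o(1)$. So
\eqref{eq:claim} holds for $l=0$. It also implies the theorem, because
$\sqrt3+2H<2$ and $e_{lJ}\le(1-\kappa\theta)^le_0$.

Suppose that \eqref{eq:claim} first fails at $l=j$. Since $\gamma J\to0$, we
still have $e_{jJ}>0$. For $l<j$ write $e_{lJ}/e_{(l+1)J}=1+\rho_l$, where
$0\le\rho_l\le(1-\varepsilon+o(1))\gamma Jq_l$. Lemma~\ref{lem:step}(i) gives
\begin{equation}\label{eq:slow}
q_{l+1}\le(1+\rho_l)q_l,\qquad\norm{Qw^{l+1}-Qw^l}=O(J\tau)=o(1).
\end{equation}
It also gives $\norm{u^k}+\norm{d^k}\le(\sqrt3+2H+3J\tau)e_0/\tau<\mu$ for
$k<jJ$, so \eqref{eq:evi} is available.

Let $v=\sqrt3\,y(1/\sqrt3)$. Then $f(v)\le-\tau$, $\norm v\le\sqrt3$,
$\norm{v-\sqrt3a}=o(1)$ and
$\norm{Pv}\le\tau+(\sqrt3+1/\sqrt3+o(1))\omega_0$. Define
\[
\Psi_l\coloneqq\norm{Qw^l-Qv}^2+J\tau^2q_l^2 .
\]
Sum \eqref{eq:evi} over $lJ\le k<(l+1)J$ with the test vector
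$e_{(l+1)J}\,v/\tau$, and use the monotonicity of $\norm{d^k}$. After
rescaling, this gives
$\Psi_{l+1}\le\norm{(1+\rho_l)Qw^l-Qv}^2+J\norm{Pv}^2$. Thus, for $l<j$,
\begin{equation}\label{eq:Psi}
\Psi_{l+1}-\Psi_l\le J\big(\norm{Pv}^2-\tau^2q_l^2\big)
+2\rho_l\scal{Qw^l}{Qw^l-v}+o(\gamma J).
\end{equation}

Assume first that $q_j>3$, and let $i<j$ be the last index with $q_i\le2$. By
\eqref{eq:slow}, $q_{i+1}\le2+o(1)$ and $(j-i-1)\gamma J\ge c$. For $i<l<j$,
the right side of \eqref{eq:Psi} is at most $-J\tau^2$, since
$\gamma=o(\tau^2)$. Hence
$\Psi_{i+1}\ge(j-i-1)J\tau^2\ge c\tau^2/\gamma\to\infty$. This is impossible,
because $\Psi_{i+1}=O(1)$.

So $\norm{Qw^j}>\sqrt3+2H$, and therefore $\Psi_j\ge4H^2$. Now let $i<j$ be the
last index with $\norm{Qw^i}\le\sqrt3+H$. By \eqref{eq:slow},
$\norm{Qw^i}=\sqrt3+H-o(1)$. For $i\le l<j$, the norm $L=\norm{w^l}$ lies in
$[\sqrt3+H-o(1),\sqrt3+2H+o(1)]$, and Proposition~\ref{prop:EB}(ii) gives
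$\norm{w^l-La}=o(1)$. In particular, $\Psi_i=H^2+o(1)$, and \eqref{eq:Psi}
becomes
\[
\frac{\Psi_{l+1}-\Psi_l}{J}\le\norm{Pv}^2-\tau^2q_l^2
+2(1-\varepsilon)\gamma q_lL(L-\sqrt3)+o(\gamma).
\]
The explicit part of the right side is decreasing in $q_l\ge1$, again because
$\gamma=o(\tau^2)$. We may thus replace $q_l$ by its lower bound
$1+(L+1/L-o(1))\omega_0/\tau$ from \eqref{eq:fine}. The result is
\[
\frac{\Psi_{l+1}-\Psi_l}{J}\le2\omega_0\tau\big[(L-\sqrt3)B(L)+o(1)\big]<0 .
\]
Hence $4H^2\le\Psi_j\le\Psi_i=H^2+o(1)$. This contradiction proves
\eqref{eq:claim}.
\end{proof}

Together, the two theorems determine how early the inner loops of BP-MAP may be
cut off. Define
\[
J_*\coloneqq\frac\kappa\gamma=\sqrt{\frac{27\,\delta\nu}{n\Delta^3}} .
\]

\begin{corollary}\label{cor:inner}
Assume \eqref{G} and fix $\varepsilon\in(0,1)$. Apply rule \eqref{eq:rule} with
$\theta=1$, starting from a late radius $r_0$ and a point of $\Bcal(r_0)$
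nearest to $\Mcal$. Then w.h.p.:
\begin{listi}
\item if $J=\lceil(1+\varepsilon)J_*\rceil$, all radii stay below $\bar r$ and
$x^{lJ}\to x^*$;
\item if $1\le J\le(1-\varepsilon)J_*$, some radius exceeds $\bar r$.
\end{listi}
\end{corollary}

\begin{proof}
By \eqref{G}, $J_*\tau=O(\kappa/\omega_0)\to0$. So (i) follows from
Theorem~\ref{thm:upper}, with $\varepsilon/(1+\varepsilon)$ in place of
$\varepsilon$.

For (ii), suppose that no radius exceeds $\bar r$. By
Corollary~\ref{cor:bap}(iv) we then have a run from a warm start. By
Corollary~\ref{cor:bap}(ii),
$0\le e_{(l+1)J}=e_{lJ}-\kappa\norm{d^{lJ}}\le(1-\kappa)e_{lJ}$. Consequently,
\[
\kappa\omega\norm{u^{lJ}}\le\kappa\norm{d^{lJ}}\le e_{lJ}\le\exp(-\kappa l)e_0 .
\]
Letting $l\to\infty$ in Theorem~\ref{thm:lower} gives
$\kappa\le(1+\varepsilon)\gamma J\le(1-\varepsilon^2)\kappa$, a contradiction.
\end{proof}

In particular, from such a start, a single inner step per update becomes
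sufficient when the surplus $m-n\delta$ of measurements passes
$(3+o(1))(\delta\nu)^{1/3}n^{2/3}$.

\section{Concluding remarks}\label{sec:concl}

We have measured the acceleration that motivates BP-MAP. In the worst case over
instances, the order $\omega^{-2}$ of the number of projections per digit
cannot be improved by any choice of radii. For Gaussian instances satisfying
\eqref{G}, started at a late best approximation pair, growing inconsistent
balls reduce that order to $\omega^{-3/2}$. No nondecreasing sequence of radii
bounded by $\bar r$ does better, even in the leading constant, than a rescaled
version of the update of~\cite{BBSS}.

The Gaussian results are local. Theorem~\ref{thm:lower} applies to a run from
$z^0=0$ once it solves one late subproblem to a fixed relative accuracy. We
have not excluded faster runs that never pass through a warm start, and we have
not bounded the cost of reaching one. The proof also uses the monotonicity of
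the radii, so it does not cover the bisection variant in~\cite{BBSS}. Whether
oscillating radii can beat the exponent $3/2$ on Gaussian instances remains
open.

\begin{thebibliography}{99}\small

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in
Metric Spaces and in the Space of Probability Measures}, 2nd ed.,
Birkh\"auser, Basel, 2008.

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp,
\emph{Living on the edge: phase transitions in convex programs with random
data}, Inf. Inference, 3 (2014), pp.~224--294. Numbering as in arXiv:1303.6672.

\bibitem{ABDFR} A.~Y. Aravkin, J.~V. Burke, D.~Drusvyatskiy, M.~P. Friedlander,
and S.~Roy, \emph{Level-set methods for convex optimization}, Math. Program.,
174 (2019), pp.~359--390.

\bibitem{BB} H.~H. Bauschke and J.~M. Borwein, \emph{On the convergence of von
Neumann's alternating projection algorithm for two sets}, Set-Valued Anal., 1
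(1993), pp.~185--212.

\bibitem{BBS} R.~Behling, Y.~Bello-Cruz, and L.-R. Santos, \emph{Infeasibility
and error bound imply finite convergence of alternating projections}, SIAM J.
Optim., 31 (2021), pp.~2863--2892.

\bibitem{BBSS} R.~Behling, Y.~Bello-Cruz, L.-R. Santos, and P.~J.~S. Silva,
\emph{Basis pursuit by inconsistent alternating projections},
arXiv:2508.15026, 2025.

\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky,
\emph{The convex geometry of linear inverse problems}, Found. Comput. Math., 12
(2012), pp.~805--849.

\bibitem{CDS} S.~S. Chen, D.~L. Donoho, and M.~A. Saunders, \emph{Atomic
decomposition by basis pursuit}, SIAM Rev., 43 (2001), pp.~129--159.

\bibitem{DMM} D.~L. Donoho, A.~Maleki, and A.~Montanari, \emph{Message-passing
algorithms for compressed sensing}, Proc. Natl. Acad. Sci. USA, 106 (2009),
pp.~18914--18919.

\bibitem{DT} D.~L. Donoho and J.~Tanner, \emph{Counting faces of randomly
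projected polytopes when the projection radically lowers dimension}, J. Amer.
Math. Soc., 22 (2009), pp.~1--53.

\bibitem{Gordon} Y.~Gordon, \emph{On Milman's inequality and random subspaces
which escape through a mesh in $\RR^n$}, in Geometric Aspects of Functional
Analysis, Lecture Notes in Math. 1317, Springer, 1988, pp.~84--106.

\bibitem{JJL} Y.~Jiao, B.~Jin, and X.~Lu, \emph{Iterative soft/hard
thresholding with homotopy continuation for sparse recovery},
arXiv:1704.03121, 2017.

\bibitem{MM} L.~Miolane and A.~Montanari, \emph{The distribution of the Lasso:
uniform control over sparse balls and adaptive parameter tuning}, Ann.
Statist., 49 (2021), pp.~2313--2335.

\bibitem{ORS} S.~Oymak, B.~Recht, and M.~Soltanolkotabi, \emph{Sharp time--data
tradeoffs for linear inverse problems}, IEEE Trans. Inform. Theory, 64 (2018),
pp.~4129--4158. Numbering as in arXiv:1507.04793.

\bibitem{Stojnic} M.~Stojnic, \emph{A framework to characterize performance of
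LASSO algorithms}, arXiv:1303.7291, 2013.

\bibitem{TH} C.~Thrampoulidis and B.~Hassibi, \emph{Isotropically random
orthogonal matrices: performance of LASSO and minimum conic singular values},
arXiv:1503.07236, 2015.

\bibitem{vdBF} E.~van den Berg and M.~P. Friedlander, \emph{Probing the Pareto
frontier for basis pursuit solutions}, SIAM J. Sci. Comput., 31 (2008),
pp.~890--912.

\bibitem{XZ} L.~Xiao and T.~Zhang, \emph{A proximal-gradient homotopy method
for the sparse least-squares problem}, SIAM J. Optim., 23 (2013),
pp.~1062--1091.

\end{thebibliography}
\end{document}
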